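# A Short Proof of the Near Optimality of Finite-State Controllers for Average Cost POMDP

Claude

*Autonomous unpublished manuscript*

Yu and Bertsekas proved the following for a partially observable Markov decision process (POMDP) with finitely many states. If the optimal liminf average cost is constant, then it equals the optimal limsup average cost, and for each $\epsilon>0$ one deterministic finite-history controller is $\epsilon$-optimal for all initial distributions. We derive this theorem, including its version for general observation and control spaces, from a single inequality at the uniform initial distribution. The proof needs neither convex geometry nor belief states, and it produces the deterministic controller directly. A separate short argument shows that, without the constancy assumption, controllers of the same kind approach the maximum of the optimal average cost function.

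*Key words:* partially observable Markov decision processes; average cost criterion; finite-state controllers; deterministic policies

*MSC2020 subject classification:* Primary: 90C40; secondary: 93E20

## 1. Introduction.

**1.1. Average cost POMDP.** We study a POMDP with state space $\mathcal S=\{1,\dots,n\}$, observation space $\mathcal Y$, and control space $\mathcal U$. The last two spaces are finite, except in Remark 2.1, which covers Borel spaces. At time $t$ the control $U_t$ is applied at the hidden state $S_t$, at a cost $g(S_t,U_t)$, where $g$ is bounded. The next state and observation are then drawn from $p(S_{t+1}\mid S_t,U_t)$ and $p(Y_{t+1}\mid S_{t+1},U_t)$.

The controller knows only the history $H_t=(U_0,Y_1,\dots,U_{t-1},Y_t)$, which is empty for $t=0$. A policy $\pi=(\mu_t)_{t\ge0}$ draws $U_t$ from $\mu_t(\cdot\mid H_t)$. Let $\Pi$ be the set of policies and $\Pi_D$ the set of deterministic ones. For $\sigma\in\Pi_D$ we write $U_t=\sigma_t(H_t)$. The initial distribution is not an argument of a policy.

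For an initial distribution $\xi=(\xi^1,\dots,\xi^n)\in\mathcal P(\mathcal S)$, put

$$
J_k^\pi(\xi)=E_\xi^\pi\Big\{\sum_{t=0}^{k-1}g(S_t,U_t)\Big\},\qquad
J_-^\pi(\xi)=\liminf_{k\to\infty}\frac1kJ_k^\pi(\xi),\qquad
J_+^\pi(\xi)=\limsup_{k\to\infty}\frac1kJ_k^\pi(\xi).
$$

Conditioning on $S_0$ gives $J_k^\pi(\xi)=\sum_s\xi^sJ_k^\pi(e_s)$, where $e_s$ is the point mass at $s$. There are four optimal average cost functions,

$$
J_\pm^*(\xi)=\inf_{\pi\in\Pi}J_\pm^\pi(\xi),\qquad
\bar J_\pm^*(\xi)=\inf_{\sigma\in\Pi_D}J_\pm^\sigma(\xi).
$$

By definition, $J_-^*$ is the smallest of them and $\bar J_+^*$ is the largest. A policy $\pi$ is *$\epsilon$-optimal* if $J_+^\pi(\xi)\le J_+^*(\xi)+\epsilon$ for every $\xi$.

**1.2. Finite-state controllers.** A *finite-history controller* is a policy whose control depends only on the time and on a bounded number of the latest controls and observations. A *finite-state controller* (FSC) keeps an internal state $Z_t$ in a finite set. It generates $U_t$ from $(Z_t,Y_t)$ and $Z_{t+1}$ from $(Z_t,Y_t,U_t)$, by rules that do not change with time ($Y_0$ is a fixed dummy value). It is *deterministic* if neither rule is randomized.

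We need only one construction, which is due to Yu and Bertsekas [14]. For $\sigma\in\Pi_D$ and $k\ge1$, the *restart controller* $\sigma^{[k]}$ follows $\sigma$ for $k$ stages, discards the history, and begins again. That is, for $ik\le t<(i+1)k$ it applies

$$
U_t=\sigma_{t-ik}(U_{ik},Y_{ik+1},\dots,U_{t-1},Y_t).
$$

This is a deterministic finite-history controller.

**1.3. Scope of the paper.** Our aim is a simpler proof of the main result of Yu and Bertsekas [14, Theorem 2.1 and Corollary 2.1], restated below under the same numbers. Their proof, the only one we know of, combines concavity of $J_-^\pi$ with an estimate for nonnegative concave functions at a relative interior point. One use of the estimate gives a policy that is nearly liminf optimal for all $\xi$. A second use gives a common horizon, at which that policy is restarted. To obtain a deterministic controller, they show that $J_-^*=\bar J_-^*$, either by applying a theorem of Feinberg [7] to the belief process or by finite-horizon dynamic programming. They then go through the argument again within $\Pi_D$.

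We argue in the opposite direction. We begin with the best cost per stage $W$ that a deterministic policy can guarantee from all states over some finite horizon, and use $W$ to bound the cost of every policy from *below*. Suppose $J_-^*\equiv\lambda$. At each horizon, a deterministic policy pays at least $W$ per stage from some initial state, and asymptotically at least $\lambda$ from the others. Its average cost from the uniform distribution is therefore at least $(W+(n-1)\lambda)/n$. A lower bound of this kind survives randomization, so $W\le\lambda$, and the theorem follows by restarting.

Besides restarting, we take from [14] the idea of testing a policy at one distribution of full support. The representation of a randomized policy as a mixture of deterministic ones goes back to Kuhn [9], and its use for criteria such as the liminf average cost is due to Feinberg [7]. We prove what we need of both constructions. Our contribution is the inequality of Proposition 2.1, which replaces the concavity lemma, the interior point estimate, both of its applications, and the second pass through the argument.

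Related results are known under other hypotheses. For finite POMDP, Rosenberg et al. [12] proved that the uniform value exists, which gives $J_-^*=J_+^*$ with no constancy assumption; see also Renault [11]. Venel and Ziliotto [13] showed that deterministic policies suffice, and Chatterjee et al. [5] showed that finite memory suffices. These results have considerably longer proofs, and their policies depend on the initial distribution. Demirci et al. [6] obtain near-optimal finite-window policies under contraction and stability conditions on the filter. We use none of these results.

Section 2 contains the proof, followed by an extension to nonconstant $J_-^*$. Section 3 gives two examples, and §4 concludes.

## 2. Main results.

Define

$$
W=\inf_{\sigma\in\Pi_D,\ k\ge1}\ \max_{s\in\mathcal S}\ \frac1kJ_k^\sigma(e_s).\tag{1}
$$

We first check that restart controllers guarantee $W$ to any accuracy (Lemma 2.1). We then bound the cost of every policy from below in terms of $W$ (Proposition 2.1).

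**LEMMA 2.1.** *For every $\epsilon>0$ there is a restart controller whose limsup average cost is at most $W+\epsilon$ for all $\xi\in\mathcal P(\mathcal S)$. In particular, $\bar J_+^*(\xi)\le W$ for all $\xi$.*

**PROOF.** Choose $\sigma\in\Pi_D$ and $k$ with $J_k^\sigma(e_s)\le k(W+\epsilon)$ for all $s$. Under $\sigma^{[k]}$, the expected cost of stages $ik,\dots,ik+k-1$, given $S_{ik}=s$, is $J_k^\sigma(e_s)$. So every complete period has expected cost at most $k(W+\epsilon)$, whatever $\xi$ is. An incomplete last period costs at most $k\sup|g|$, which does not affect the average cost. $\square$

**PROPOSITION 2.1.** *Let $\nu$ be the uniform distribution on $\mathcal S$, and let $\lambda=\min_sJ_-^*(e_s)$. Then*

$$
J_-^\pi(\nu)\ \ge\ \frac1n\,W+\frac{n-1}{n}\,\lambda,\qquad\forall\,\pi\in\Pi.\tag{2}
$$

**PROOF.** Let $\sigma\in\Pi_D$. For each $k$, the number $\frac1kJ_k^\sigma(\nu)$ is the mean of the $n$ numbers $\frac1kJ_k^\sigma(e_s)$, the largest of which is at least $W$ by (1). Hence

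$$
\frac1kJ_k^\sigma(\nu)\ \ge\ \frac1n\,W+\frac{n-1}{n}\,\min_s\frac1kJ_k^\sigma(e_s).
$$

Each of the finitely many sequences under the minimum has liminf at least $\lambda$, and therefore so does their minimum. This proves (2) for deterministic policies.

Now let $\pi=(\mu_t)$ be arbitrary, and fix an ordering of $\mathcal U$. For $r=(r_0,r_1,\dots)\in(0,1)^{\mathbb N}$, define $\sigma^r\in\Pi_D$ by

$$
\sigma_t^r(h)=\min\big\{u:\ \mu_t(\{v:v\le u\}\mid h)\ge r_t\big\}.\tag{3}
$$

Draw the $r_t$ independently and uniformly before the process starts, and then follow $\sigma^r$. Since $r_t$ is independent of $(S_0,\dots,S_t,H_t)$, the law of $U_t$ given these variables is $\mu_t(\cdot\mid H_t)$. The process thus has the same law as under $\pi$, and

$$
J_k^\pi(\xi)=\int J_k^{\sigma^r}(\xi)\,dr,\qquad\forall\,k,\ \xi.\tag{4}
$$

The functions $r\mapsto\frac1kJ_k^{\sigma^r}(\nu)$ are uniformly bounded, so Fatou's lemma gives $J_-^\pi(\nu)\ge\int J_-^{\sigma^r}(\nu)\,dr$. Since (2) holds for every $\sigma^r$, it holds for $\pi$. $\square$

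**THEOREM 2.1 (Yu and Bertsekas [14]).** *Suppose that $J_-^*(\cdot)$ is constant. Then $J_-^*=J_+^*=\bar J_-^*=\bar J_+^*$. For every $\epsilon>0$, some deterministic finite-history controller, which does not depend on the initial distribution, is $\epsilon$-optimal.*

**PROOF.** Let $\lambda$ be the constant. Taking the infimum over $\pi$ in (2) gives $n\lambda\ge W+(n-1)\lambda$, that is, $W\le\lambda$. By Lemma 2.1,

$$
\lambda=J_-^*(\xi)\le\bar J_+^*(\xi)\le W\le\lambda,\qquad\forall\,\xi\in\mathcal P(\mathcal S).
$$

So all four optimal cost functions equal $W$, and the controller of Lemma 2.1 is $\epsilon$-optimal. $\square$

**COROLLARY 2.1.** *Suppose that $J_-^*(\cdot)$ is constant. For every $\epsilon>0$, some deterministic FSC, which does not depend on the initial distribution, is $\epsilon$-optimal.*

**PROOF.** It suffices to realize $\sigma^{[k]}$ as an FSC. Let $Z_t$ be a list of fewer than $k$ elements of the finite set $\mathcal Y\times\mathcal U$, with $Z_0$ empty. To form $Z_{t+1}$, append $(Y_t,U_t)$, and empty the list if its length reaches $k$. Then $(Z_t,Y_t)$ determines the history since the last restart, and hence the control of $\sigma^{[k]}$. $\square$

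**REMARK 2.1.** As in [14, Remark 2.4], Theorem 2.1 remains true when $\mathcal Y$ and $\mathcal U$ are Borel spaces, the transition kernels and the bounded cost are measurable, and policies are Borel (or universally) measurable. Finiteness of these spaces entered its proof only in (3).

In general, identify $\mathcal U$ with a Borel subset of $[0,1]$, take the minimum in (3) over $u\in[0,1]$, and call it $q_t(h,r_t)$. We have

$$
q_t(h,r_t)\le u\iff r_t\le\mu_t(\mathcal U\cap[0,u]\mid h).
$$

This shows that $q_t$ is measurable in the required sense, both jointly and in $h$ for each fixed $r_t$. It also shows that $q_t(h,r_t)$ has law $\mu_t(\cdot\mid h)$ when $r_t$ is uniform. Replace values outside $\mathcal U$ by a fixed control, which for each $h$ affects only a null set of $r_t$. Every $\sigma^r$ is then an admissible deterministic policy. The integrand in (4) is measurable in $r$, because it is built from finitely many compositions and integrations against measurable kernels (Bertsekas and Shreve [1, Chapter 7]). The rest of the proof is unchanged.

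This completes the proof of the result of [14]. The next proposition is not needed for it, and identifies $W$ when $J_-^*$ is not constant. Its statement is in the spirit of the theorem of Kohlberg and Neyman [8] on nonexpansive maps. Its proof borrows the device of nearly minimizing a sum of exponentials from the variational proof of Gordan's theorem (Borwein and Lewis [2, §2.2]).

**PROPOSITION 2.2.** *Whether or not $J_-^*(\cdot)$ is constant, there exists $\xi^*\in\mathcal P(\mathcal S)$ such that*

$$
J_k^\pi(\xi^*)\ge kW,\qquad\forall\,\pi\in\Pi,\ k\ge1.\tag{5}
$$

*Consequently, each of the four optimal average cost functions has maximum value $W$, attained at $\xi^*$.*

**PROOF.** After subtracting $W$ from $g$, we may assume that $W=0$. Let $C$ be the set of vectors $(J_k^\sigma(e_s))_{s\in\mathcal S}$ with $\sigma\in\Pi_D$ and $k\ge1$. By (1), every vector in $C$ has a nonnegative component.

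Fix $\eta\in(0,1)$ and put $\Phi(x)=\sum_s\exp(\eta x_s)$. Since $\Phi\ge1$ on $C$, there is an $x\in C$ with $(1-\eta^2)\Phi(x)\le\inf_C\Phi$. Let $x$ arise from $(\sigma,k)$, and let $Q$ be the stochastic matrix whose row $s$ is the law of $S_k$ under $\sigma$ when $S_0=s$. For every $c\in C$ we have $x+Qc\in C$: follow $\sigma$ for $k$ stages, discard the history, and then follow a policy that yields $c$.

Define distributions $\alpha$ and $\xi_\eta$ by $\alpha_s=\exp(\eta x_s)/\Phi(x)$ and $\xi_\eta'=\alpha'Q$, where a prime denotes transposition. For $|z|\le1$ we have $\exp(z)\le1+z+z^2$. Hence, for every $c\in C$ with $\eta\|c\|_\infty\le1$,

$$
1-\eta^2\le\frac{\Phi(x+Qc)}{\Phi(x)}=\sum_s\alpha_s\exp\big(\eta(Qc)_s\big)\le1+\eta\,\xi_\eta'c+\eta^2\|c\|_\infty^2 ,
$$

and so $\xi_\eta'c\ge-\eta(1+\|c\|_\infty^2)$. Let $\xi^*$ be a limit point of $\xi_\eta$ as $\eta\downarrow0$. Since $\xi_\eta$ does not depend on $c$, we obtain $(\xi^*)'c\ge0$ for all $c\in C$. This is (5) for deterministic policies, and (4) extends it to all policies. Finally, (5) gives $J_-^*(\xi^*)\ge W$, while Lemma 2.1 gives $\bar J_+^*\le W$ everywhere. $\square$

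**REMARK 2.2.** If $J_-^*\equiv\lambda$, then (5) gives $W\le\lambda$ at once. Proposition 2.2 thus provides a second proof of Theorem 2.1, which uses neither a distribution of full support nor Fatou's lemma.

## 3. Examples.

The first example, also discussed in [14], shows that restart controllers need not be exactly optimal.

**EXAMPLE 3.1 (Platzman [10]).** The state is 1 or 2 and never changes. Controls 1 and 2 are guesses. They reveal nothing, and cost $-1$ if correct and $0$ otherwise. Control 3 costs $0$ and reports the state correctly with probability $p\in(1/2,1)$.

Let $\sigma$ apply control 3 an odd number $m$ of times, and afterwards guess the state reported more often. If $a_m$ is the probability that this guess is wrong, then for $k>m$,

$$
\frac1kJ_k^\sigma(e_s)=-\Big(1-\frac mk\Big)(1-a_m),\qquad s=1,2.
$$

Since $a_m\to0$ and $g\ge-1$, we have $W=-1$, and Lemma 2.1 shows that all four optimal cost functions equal $-1$. However, the first control of any deterministic policy costs $0$ in one of the two states. From that state, the corresponding restart controller of period $k$ has average cost at least $-1+1/k$. $\square$

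The second example has nonconstant optimal cost.

**EXAMPLE 3.2.** Let there be $n\ge2$ absorbing states and a single observation, and let $\mathcal U=\mathcal S$.

Suppose first that the cost is $1$ in state 1 and $0$ elsewhere, under every control. Then $W=1$, $\lambda=0$, and $J_-^*(\nu)=1/n$. Thus (2) holds with equality, and the weight $1/n$ on $W$ cannot be increased.

Suppose instead that $g(s,u)$ is $0$ for $u=s$ and $1$ otherwise, as in the two-state example of [14, §1.3]. All four optimal cost functions equal $1-\max_s\xi^s$. Proposition 2.2 gives $W=1-1/n$ and $\xi^*=\nu$, and cycling through the controls attains $W$. Every policy satisfies $\sum_sJ_k^\pi(e_s)=k(n-1)$, so its limsup average cost is at least $1-1/n$ from some state, although the optimal cost from each state is $0$. The constancy assumption therefore cannot be dropped from the $\epsilon$-optimality assertion of Theorem 2.1. $\square$

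## 4. Concluding remarks.

All parts of the theorem of Yu and Bertsekas follow from the single relation $W\le\lambda$. The proof of that relation shows where finiteness of the state space matters: the initial state from which a policy does badly may change with the horizon, but it always has weight $1/n$ under the uniform distribution.

Lemma 2.1 and Proposition 2.2 also show that $W$ is the optimal average cost when an adversary chooses the initial state. Problems of that kind are studied for discounted and finite-horizon criteria by Bovy et al. [3] and Brice et al. [4]. For those criteria randomization can be necessary, whereas for the average cost deterministic restart controllers come arbitrarily close to the optimum. Like the argument in [14], ours gives no bound on the period needed for a given $\epsilon$.

## References

[1] Bertsekas, D. P., S. E. Shreve. 1978. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, New York.

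[2] Borwein, J. M., A. S. Lewis. 2006. *Convex Analysis and Nonlinear Optimization: Theory and Examples*, 2nd ed. Springer, New York.

[3] Bovy, E. M., C. Probine, M. Suilen, U. Topcu, N. Jansen. 2025. Multi-environment POMDPs: Discrete model uncertainty under partial observability. arXiv:2510.23744.

[4] Brice, L., F. Cano, K. Chatterjee, T. A. Henzinger, S. Muroya. 2026. Multi-environment POMDPs with finite-horizon objectives. arXiv:2605.07537.

[5] Chatterjee, K., R. Saona, B. Ziliotto. 2022. Finite-memory strategies in POMDPs with long-run average objectives. *Math. Oper. Res.* **47**(1) 100–119.

[6] Demirci, Y. E., A. D. Kara, S. Yüksel. 2024. Average cost optimality of partially observed MDPs: Contraction of nonlinear filters and existence of optimal solutions and approximations. *SIAM J. Control Optim.* **62**(6) 2859–2883.

[7] Feinberg, E. A. 1982. Controlled Markov processes with arbitrary numerical criteria. *Theory Probab. Appl.* **27** 486–503.

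[8] Kohlberg, E., A. Neyman. 1981. Asymptotic behavior of nonexpansive mappings in normed linear spaces. *Israel J. Math.* **38** 269–275.

[9] Kuhn, H. W. 1953. Extensive games and the problem of information. *Contributions to the Theory of Games*, Vol. II. Princeton University Press, Princeton, NJ, 193–216.

[10] Platzman, L. K. 1980. Optimal infinite-horizon undiscounted control of finite probabilistic systems. *SIAM J. Control Optim.* **18**(4) 362–380.

[11] Renault, J. 2011. Uniform value in dynamic programming. *J. Eur. Math. Soc.* **13**(2) 309–330.

[12] Rosenberg, D., E. Solan, N. Vieille. 2002. Blackwell optimality in Markov decision processes with partial observation. *Ann. Statist.* **30**(4) 1178–1193.

[13] Venel, X., B. Ziliotto. 2016. Strong uniform value in gambling houses and partially observable Markov decision processes. *SIAM J. Control Optim.* **54**(4) 1983–2008.

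[14] Yu, H., D. P. Bertsekas. 2008. On near optimality of the set of finite-state controllers for average cost POMDP. *Math. Oper. Res.* **33**(1) 1–11.
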